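\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{statement}{Statement}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}

\title{On the Cyclic Assumption of Cow-Path Search\\ for All Distributions and All Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cow searches $w$ paths for a goal that lies on a uniformly random path, at an independent random distance.
Ma and Yin~\cite{MY} proved that when the distance has a Pareto distribution, a cyclic algorithm minimises the
expected competitive ratio. We prove this for every distribution on $[1,\infty)$, which answers their question
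about truncated distributions, and we determine exactly which other moments behave in the same way. For each
$w\ge3$ and $p>0$, the $p$-th moment of the ratio has a cyclic minimiser under every distribution if and only if
$p=1$ or $p\ge2$. For these exponents, every randomized algorithm is matched by a randomized cyclic algorithm at
all distances simultaneously.
\end{abstract}

\section{Introduction}\label{section-intro}

The cow-path problem asks for a good way to search $w$ paths that meet at a common origin. A goal is hidden on one
of them, and a cow walking from the origin notices it only on arrival. The competitive ratio of the search is the
distance walked divided by the distance of the goal.

The best worst-case ratio of a deterministic algorithm is $1+2w^w/(w-1)^{w-1}$, as shown by Gal~\cite{Gal} and by
Baeza-Yates, Culberson and Rawlins~\cite{BCR}. Kao, Reif and Tate~\cite{KRT} did better with randomization, and Kao,
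Ma, Sipser and Yin~\cite{KMSY} gave the matching lower bound for all $w$. That bound rests on a reduction to
\emph{cyclic} algorithms, which take the paths in a fixed rotation. Ma and Yin~\cite{MY} recently published the
proof of the reduction: if the path of the goal is uniform and its distance has the Pareto density
$\epsilon h^{-1-\epsilon}$ on $[1,\infty)$, then a cyclic algorithm attains the least expected ratio. Their proof
uses the exact form of this density, and they ask whether an optimal algorithm must be cyclic under the truncated
distribution of Schuierer~\cite{Schuierer}. (The abstract of Schuierer's earlier report~\cite{SchuiererTR}
announces an optimal randomized algorithm that is cyclic. According to~\cite{MY}, the proof in~\cite{Schuierer}
relies on the cyclic assumption.)

More is known for $w=2$, where the cow has to alternate. There the monotonicity of optimal turning points under
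a symmetric distribution is classical (see~\cite{BeckSon} and~\cite[Proposition~1]{Heinonen}), and nonlinear
costs~\cite{BeckRevenge} and tail constraints~\cite{BBST} have also been studied. For general $w$ and bounded
support, Kella~\cite{Kella} gave conditions under which it is optimal to finish one path before starting another.

This note removes the hypothesis on the distance distribution and treats every moment of the ratio. For
$w\ge3$, we show that the $p$-th moment always has a cyclic minimiser exactly when
\[
p=1\quad\text{or}\quad p\ge2 .
\]
The case $p=1$ contains the theorem of~\cite{MY} and answers its question. It is also an isolated case: for each
$p\in(0,1)\cup(1,2)$ there is a distribution on three distances under which no cyclic algorithm is optimal.

We take from~\cite{MY} the plan of sweeping a least-searched path first, varying a single step, and exchanging two
adjacent lengths. In~\cite{MY} the exchange succeeds because every sweep advances its path by a fixed factor. No
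such factor exists for general distributions. We instead compare the weight just before a turning point with the
weight beyond it. For $p\ge2$ this comparison needs a further estimate, which bounds how quickly the rest of the
search can find goals.

\section{Preliminaries}

We fix $w\ge2$ and $p>0$ throughout. Appendix~\ref{section-notation} collects the notation.

\subsection{Algorithms}

A \emph{goal} is a pair $(P,h)$ consisting of a path $P$ and a real distance $h$ with $1\le h\le D$, where
$D\in[1,\infty]$. An \emph{algorithm} is a sequence of \emph{steps}
\[
X=\bigl((P_t,\ell_t)\bigr)_{t\ge1}
\]
with finite lengths $1\le\ell_t\le D$. In step $t$ the cow \emph{sweeps} $P_t$: it walks out to distance $\ell_t$
and back at unit speed. Step $t$ therefore starts at time
\[
s_t\defeq2\sum_{i<t}\ell_i .
\]
The \emph{frontier} $f_t(P)$ is the greatest length of a sweep of $P$ before step $t$, or $0$ if there is none.
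The algorithm ends once all frontiers equal $D$, and otherwise it is infinite. The goal $(P,h)$ is found at time
$T(P,h)\defeq s_t+h$, where $t$ is the first step with $P_t=P$ and $\ell_t\ge h$. If there is no such step, then
$T(P,h)=\infty$. An algorithm is \emph{cyclic} if $P_1,\dots,P_w$ are distinct and $P_t=P_{t-w}$ for all steps
$t>w$.

Deleting a sweep shorter than $1$, or cutting a sweep back to $D$, delays no goal. We may therefore use arbitrary
nonnegative lengths when we construct an algorithm for comparison.

\subsection{The distribution and the moments of the ratio}

The path of the goal is uniform. Its distance is independent of the path and follows a Borel probability
distribution $H$ on $[1,\infty)$. We take $D$ to be the supremum of the support of $H$. Define the \emph{weight}
$d\mu(h)\defeq w^{-1}h^{-p}\,dH(h)$. The $p$-th moment of the ratio $T(P,h)/h$ is the \emph{cost}
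\begin{equation}\label{cost}
E(X)\defeq\sum_P\int T(P,h)^p\,d\mu(h).
\end{equation}
Up to a constant factor, every nonzero measure $\mu$ on $[1,\infty)$ with $\int h^p\,d\mu<\infty$ arises in this
way. In particular, \eqref{cost} also covers the $p$-th moment of the search time whenever that can be finite.

An algorithm of least cost is \emph{optimal}. Appendix~\ref{section-existence} shows that one exists and that its
cost is finite.

\subsection{Lengths and least frontiers}

For a sequence of lengths $\ell$ and a distance $h$, let $J_\ell(h)$ consist of the first $w$ indices $t$ with
$\ell_t\ge h$, and define
\[
C_\ell(h)\defeq\sum_{t\in J_\ell(h)}(s_t+h)^p .
\]
If there are fewer than $w$ such indices, put $C_\ell(h)=\infty$. The $w$ goals at distance $h$ must be found in
distinct steps of length at least $h$, so
\begin{equation}\label{layer}
\sum_PT(P,h)^p\ge C_\ell(h).
\end{equation}
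Call an algorithm \emph{least-frontier} if each step sweeps a path whose frontier is currently least. Until $w$
steps of length at least $h$ have been taken, the least frontier is below $h$. In a least-frontier algorithm,
every step in $J_\ell(h)$ thus finds a new goal at distance $h$. Equality then holds in~\eqref{layer}, and
\begin{equation}\label{layer-cost}
E(X)=\int C_\ell(h)\,d\mu(h)\qquad\text{for least-frontier }X.
\end{equation}

\section{Proposition 1: optimal algorithms are least-frontier}

This section carries Proposition~1 of~\cite{MY} over to our setting. Since $\mu$ may have gaps in its support, we
first check that an optimal algorithm does not turn inside one.

\begin{lemma}[no wasted travel]\label{waste}
Every step $t$ of an optimal algorithm satisfies $\ell_t>f_t(P_t)$, and $\mu(x,\ell_t]>0$ for all
$0\le x<\ell_t$.
\end{lemma}
\begin{proof}
If $t$ is the last step, then $f_t(P_t)<D=\ell_t$, and both claims hold. Otherwise some frontier is below $D$ after
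step $t$, so goals of positive weight are found later. If $\ell_t\le f_t(P_t)$, delete the step. If
$\mu(x,\ell_t]=0$, shorten it to $x$. In either case all the later goals are found strictly sooner, and only a set
of weight zero is delayed. This contradicts optimality.
\end{proof}

\begin{proposition}[least frontier]\label{least}
Every optimal algorithm is least-frontier.
\end{proposition}
\begin{proof}
Suppose step $t$ sweeps a path with frontier $b$ while a path $A$ has frontier $a<b$. Since $b$ is the length of an
earlier step, Lemma~\ref{waste} gives $\mu(a,b]>0$. It also gives $\ell_t>b$. For $h\in(a,b]$, step $t$ has length
at least $h$ and finds no new goal at distance $h$, although $(A,h)$ has not yet been found. Hence~\eqref{layer}
is strict for almost every such $h$. Keep the lengths and reassign the paths by the least-frontier rule.
By~\eqref{layer-cost}, the cost strictly decreases.
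\end{proof}

\section{Proposition 2: lengths never decrease when \texorpdfstring{$p=1$}{p=1}}

The two lemmas of this section hold for all $p\ge1$ and are used again in Section~\ref{section-high}.

Consider a step $t$ of an optimal algorithm with $\ell_t<D$. Its path must be swept again, say next in step $t^+$.
Write
\begin{equation}\label{step-data}
v\defeq\ell_t,\qquad b\defeq f_t(P_t),\qquad S\defeq s_t,\qquad \tau\defeq s_{t^+}\ge S+2v,
\end{equation}
and let $\mu_b$ be the restriction of $\mu$ to $(b,\infty)$. For a Borel set $U$ of times, let $\nu(U)$ be the
weight, summed over all paths, of the goals found after step $t$ at a time in $U$. The measure $\nu$ is nonzero,
has a finite $p$-th moment, and is concentrated on $[S+2v+1,\infty)$. Define the \emph{delay rate}
\begin{equation}\label{rate}
\Phi(\theta)\defeq p\int(T+\theta)^{p-1}\,d\nu(T),\qquad\theta\ge-2v .
\end{equation}
It is positive and continuous. Delaying all these goals by $\delta$ adds $\int_0^\delta\Phi(\theta)\,d\theta$ to
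the cost. For $p=1$ the function $\Phi$ is constant and equals the total remaining weight of~\cite{MY}.

\begin{lemma}[varying one length]\label{vary}
If $\delta>0$ and $y=v+\delta/2$, then
\begin{equation}\label{longer}
\int_{(v,y]}\bigl[(\tau+\delta+h)^p-(S+h)^p\bigr]\,d\mu(h)\le\int_0^\delta\Phi(\theta)\,d\theta .
\end{equation}
If $0<\delta\le2v$ and $x=v-\delta/2$, then
\begin{equation}\label{shorter}
\int_{(x,v]}\bigl[(\tau-\delta+h)^p-(S+h)^p\bigr]\,d\mu_b(h)\ge\int_0^\delta\Phi(-\theta)\,d\theta .
\end{equation}
\end{lemma}
\begin{proof}
Lengthen step $t$ to $y$, and account for the change in two stages. First delay every later goal by $\delta$,
which costs the right side of~\eqref{longer}. A goal $(P_t,h)$ with $h\in(v,y]$ now has time at least
$\tau+\delta+h$, but it is in fact found at time $S+h$. Correcting for this saves at least the left side. By
optimality, the saving cannot exceed the cost.

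Next, shorten step $t$ to $x$. Every later goal is found $\delta$ sooner, which saves the right side
of~\eqref{shorter}. The goals $(P_t,h)$ with $\max(b,x)<h\le v$ are left to step $t^+$, which reaches them because
$\ell_{t^+}>v$. Their time changes from $S+h$ to $\tau-\delta+h$, which costs the left side.
\end{proof}

The next comparison uses the exchange and relabelling of~\cite[Lemma~2]{MY}.

\begin{lemma}[exchanging two lengths]\label{exchange}
Suppose an optimal algorithm has $u\defeq\ell_k>\ell_{k+1}=v$. With $s\defeq s_k$ and $b=f_{k+1}(P_{k+1})$,
\begin{equation}\label{swap}
\int_{(b,v]}\bigl[(s+2u+h)^p-(s+2v+h)^p\bigr]\,d\mu(h)
\le\int_{(v,u]}\bigl[(s+2v+h)^p-(s+h)^p\bigr]\,d\mu(h).
\end{equation}
\end{lemma}
\begin{proof}
Let $A=P_k$, $B=P_{k+1}$ and $a=f_k(A)$. Lemma~\ref{waste} and Proposition~\ref{least} give $A\ne B$ and
$a\le b<v<u$. Let $X^*$ sweep $A$ to $v$ in step $k$, sweep $B$ to $u$ in step $k+1$, and then copy the given
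algorithm $X$ with $A$ and $B$ interchanged. The two algorithms finish step $k+1$ at the same time and, up to this
interchange, with the same frontiers. So only the goals found in steps $k$ and $k+1$ affect the difference in
cost. They are found at the following times.
\[
\begin{array}{lll}
\toprule
\text{distance}&\text{times in }X&\text{times in }X^*\\
\midrule
h\in(a,b]&s+h&s+h\\
h\in(b,v]\quad&s+h,\ \ s+2u+h\quad&s+h,\ \ s+2v+h\\
h\in(v,u]&s+h&s+2v+h\\
\bottomrule
\end{array}
\]
Thus~\eqref{swap} is the inequality $E(X)\le E(X^*)$.
\end{proof}

\begin{proposition}[the mean]\label{mean}
If $p=1$, every optimal algorithm has nondecreasing lengths.
\end{proposition}
\begin{proof}
Suppose $u=\ell_k>\ell_{k+1}=v$. Apply Lemma~\ref{vary} to step $k+1$, with $y=u$ and $x=0$:
\[
\bigl(\tau-S+2(u-v)\bigr)\,\mu(v,u]\le2(u-v)\Phi,\qquad
(\tau-S-2v)\,\mu(b,v]\ge2v\Phi .
\]
Since $\Phi>0$, it follows that
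\[
\frac{\mu(v,u]}{u-v}<\frac{2\Phi}{\tau-S}<\frac{\mu(b,v]}{v}.
\]
But~\eqref{swap} says that $(u-v)\,\mu(b,v]\le v\,\mu(v,u]$, a contradiction.
\end{proof}

\section{Proposition 3: lengths never decrease when \texorpdfstring{$p\ge2$}{p>=2}}\label{section-high}

For $p>1$ the delay rate increases, so a delay costs more than an equal advance saves, and the preceding proof
breaks down. We repair it by bounding the growth of $\Phi$. Let $p\ge2$ in this section, and define
\begin{equation}\label{constants}
\beta\defeq\tfrac12(3^p-1)^{1/p},\qquad
\gamma\defeq\begin{cases}1,&2\le p<3,\\ 1/2,&p\ge3,\end{cases}\qquad
c\defeq(2\gamma)^{1/p}\beta .
\end{equation}
These constants satisfy
\begin{equation}\label{constant-bounds}
\frac{\beta^p}{p}=\int_{-1/2}^{1/2}(1+z)^{p-1}\,dz\ge1,\qquad\beta<\frac32,\qquad c\le2 .
\end{equation}
The first inequality is Jensen's. The last follows from $2(3^p-1)\le4^p$. This is an equality at $p=2$, and for
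$p\ge2$ its right side has the larger derivative, because $(4/3)^p\ge16/9>\log_23$.

We use two elementary facts. First, for $x\ge y\ge0$ put $M(x,y)\defeq(x^p-y^p)^{1/p}$. This function is
homogeneous of degree one, and
\begin{equation}\label{super}
M(x+x',y+y')\ge M(x,y)+M(x',y'),
\end{equation}
by Minkowski's inequality for the vectors $(y,M(x,y))$ and $(y',M(x',y'))$. Second, let $\sigma$ be a measure with
$\sigma(x,y]\ge\lambda(y-x)$ for all $x\in[x_0,y)$. Then every continuous, nonnegative, nondecreasing function $g$
satisfies
\begin{equation}\label{compare}
\int_{(x_0,y]}g\,d\sigma\ge\lambda\int_{x_0}^yg(h)\,dh,
\end{equation}
because each nonempty set $\{h\in(x_0,y]:g(h)>z\}$ is an interval $(x,y]$.

\begin{lemma}[growth of the delay rate]\label{growth}
Suppose the measure $\nu$ in~\eqref{rate} satisfies $\nu[0,z+2v]\le\Lambda z$ for all $z>0$. Then
\[
0\le\bigl(\Phi^{1/p}\bigr)'(\theta)\le(p\gamma\Lambda)^{1/p}\qquad\text{for all }\theta\ge-2v .
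\]
\end{lemma}
\begin{proof}
The maximum of $(p-1)\xi^{p-2}(1-\xi)$ on $[0,1]$ is $1$ for $p=2$ and $\bigl(\frac{p-2}{p-1}\bigr)^{p-2}$ for
$p>2$. For $p\ge3$ this is at most $1/2$, by Bernoulli's inequality. So it is always at most $\gamma$, and for
all $y,z>0$,
\[
(p-1)y^{p-2}\le\frac{p-1}{z}\,y^{p-1}+\gamma z^{p-2}\,\mathbf 1[y\le z].
\]
Put $y=T+\theta$, multiply by $p$, and integrate against $\nu$. The finite $p$-th moment of $\nu$ allows us to
differentiate~\eqref{rate} under the integral. Since $T+\theta\le z$ implies $T\le z+2v$, we get
\[
0\le\Phi'(\theta)\le\frac{p-1}{z}\,\Phi(\theta)+p\gamma\Lambda z^{p-1}.
\]
Choose $z$ with $z^p=\Phi(\theta)/(p\gamma\Lambda)$. Then $\Phi'(\theta)\le p\,\Phi(\theta)/z$, and hence
$(\Phi^{1/p})'(\theta)\le\Phi(\theta)^{1/p}/z=(p\gamma\Lambda)^{1/p}$.
\end{proof}

\begin{proposition}[higher moments]\label{high}
If $p\ge2$, every optimal algorithm has nondecreasing lengths.
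\end{proposition}
\begin{proof}
Suppose an optimal algorithm has $\ell_{i+1}<\ell_i$ for some $i$.

\medskip\noindent\textbf{Part 1: choose the decrease and a reference density.}

If the algorithm is infinite, then every frontier tends to $D$, because the cost is finite. By
Lemma~\ref{waste}, the lengths tend to $D$ as well. Since $\ell_{i+1}<D$, the minimum of $\ell_j$ over $j>i$ is
attained, whether the algorithm is finite or not. Let $k+1$ be the first index attaining it. Then
\begin{equation}\label{chosen}
u\defeq\ell_k>\ell_{k+1}=v,\qquad\ell_j\ge v\quad\text{for all }j>k .
\end{equation}
Write $s=s_k$, and use the notation of~\eqref{step-data} and~\eqref{rate} for the step $t=k+1$. Define
\[
N\defeq M(\tau+v,S+v)>0,\qquad\lambda\defeq\sup_{y>v}\frac{\mu(v,y]}{y-v}.
\]
Lemma~\ref{waste} gives $\mu(v,u]>0$, so $\lambda>0$. The integrand in~\eqref{longer} is at least $N^p$, and
therefore
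\begin{equation}\label{near}
\limsup_{y\downarrow v}\frac{\mu(v,y]}{y-v}\le\frac{2\Phi(0)}{N^p}.
\end{equation}
The quotient is upper semicontinuous on $(v,\infty)$ and tends to $0$ at infinity. Thus $\lambda$ is finite, and
either it is attained or it equals the left side of~\eqref{near}.

\medskip\noindent\textbf{Part 2: the exchange bounds the weight below $v$ from above.}

Let $m\defeq s+u+v>2v$. The interval $[s+2v+h,\,s+2u+h]$ has midpoint $m+h$, and $z^{p-1}$ is convex. So the
integrand on the left of~\eqref{swap} is at least $2(u-v)p(m+h)^{p-1}$. The integrand on the right is at most its
value at $h=u$, which is $p\int_{-v}^v(m+z)^{p-1}dz$. Using $\mu(v,u]\le\lambda(u-v)$, we obtain
\begin{equation}\label{upper}
\int_{(b,v]}(m+h)^{p-1}\,d\mu(h)\le\frac\lambda2\int_{-v}^v(m+z)^{p-1}\,dz .
\end{equation}
Dividing by $m^{p-1}$ shows that $\mu(b,v]$ is at most $\lambda v$ times the average of $(1+z)^{p-1}$ over
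$[-v/m,v/m]$. By convexity, this average is at most the average over $[-1/2,1/2]$. Hence
$\mu(b,v]\le\Lambda v$, where
\[
\Lambda\defeq\lambda\beta^p/p\ge\lambda
\]
by~\eqref{constant-bounds}. Together with the definition of $\lambda$, this gives
\begin{equation}\label{linear}
\mu(b,y]\le\Lambda y\qquad\text{for all }y\ge v .
\end{equation}

\medskip\noindent\textbf{Part 3: the later steps find goals slowly.}

By Proposition~\ref{least}, all frontiers are at least $b$ from step $k+1$ on. By~\eqref{chosen}
and~\eqref{linear}, a step $j\ge k+2$ therefore finds weight at most $\Lambda\ell_j$ in total, and at most
$\Lambda(v+z)$ in its first $z$ units of time. Summing over the steps,
\[
\nu[0,T]\le\Lambda(T-s_{k+2}+v)\qquad\text{for }T\ge s_{k+2},
\]
while $\nu[0,T]=0$ for smaller $T$. Since $s_{k+2}>3v$, the hypothesis of Lemma~\ref{growth} holds. So the function
\begin{equation}\label{lipschitz}
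\zeta(\theta)\defeq\bigl(2\Phi(\theta)/\lambda\bigr)^{1/p}\qquad\text{satisfies}\qquad
0\le\zeta'(\theta)\le(2p\gamma\Lambda/\lambda)^{1/p}=c .
\end{equation}

\medskip\noindent\textbf{Part 4: lengthening the step shows that $\zeta(0)\ge N$.}

If $\lambda$ is not attained, this claim is~\eqref{near}. Otherwise let $\lambda$ be attained at $y=v+\delta/2$.
For $v\le x<y$,
\[
\mu(x,y]=\mu(v,y]-\mu(v,x]\ge\lambda(y-x).
\]
By~\eqref{compare}, inequality~\eqref{longer} remains true with $\lambda\,dh$ in place of $d\mu(h)$. Substitute
$h=v+\xi\delta/2$ with $0\le\xi\le1$. Then
\[
(\tau+\delta+h,\ S+h)=(\tau+v,\ S+v)+(1-\xi)\delta\,(1,0)+\xi\delta\,\bigl(\tfrac32,\tfrac12\bigr),
\]
and $M(\frac32,\frac12)=\beta$. Apply~\eqref{super} on the left of~\eqref{longer} and~\eqref{lipschitz} on the
right, and cancel $\lambda\delta/2$:
\begin{equation}\label{two-integrals}
\int_0^1\bigl(N+\delta(1-\xi+\beta\xi)\bigr)^p\,d\xi\le\int_0^1\bigl(\zeta(0)+c\delta\xi\bigr)^p\,d\xi .
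\end{equation}
If $p\ge3$, then $c=\beta$, and~\eqref{two-integrals} forces $\zeta(0)\ge N$.

If $2\le p<3$, take $p$-th roots in~\eqref{two-integrals}. Jensen's inequality on the left and Minkowski's on the
right give
\[
N+\delta\,\frac{1+\beta}2\le\zeta(0)+\delta\beta\Bigl(\frac2{p+1}\Bigr)^{1/p}.
\]
Here $(1+\beta)/2\ge5\beta/6$, because $\beta<3/2$. Also $(2/(p+1))^{1/p}\le5/6$: the equivalent inequality
$(6/5)^p\le(p+1)/2$ holds at $p=2$ and at $p=3$, and hence between them by convexity. So again $\zeta(0)\ge N$.

\medskip\noindent\textbf{Part 5: shortening the step bounds the weight below $v$ from below.}

Let $0\le x<v$ and $\delta=2(v-x)$. For $h\le v$, monotonicity in $h$ and~\eqref{super} give
\[
0\le M(\tau-\delta+h,\,S+h)\le M(\tau-\delta+v,\,S+v)\le N-\delta .
\]
So the left side of~\eqref{shorter} is at most $(N-\delta)^p\mu_b(x,v]$. Its right side is positive, so
$N>\delta$. By Part~4 and $c\le2$, we have $\zeta(-\theta)\ge N-2\theta$ for $0\le\theta\le\delta$. Jensen's
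inequality now yields
\[
(N-\delta)^p\mu_b(x,v]\ge\frac\lambda2\int_0^\delta\zeta(-\theta)^p\,d\theta
\ge\frac{\lambda\delta}2\Bigl(\frac1\delta\int_0^\delta\zeta(-\theta)\,d\theta\Bigr)^p
\ge\frac{\lambda\delta}2(N-\delta)^p .
\]
Thus $\mu_b(x,v]\ge\lambda(v-x)$ for every $x\in[0,v)$. By~\eqref{compare},
\[
\int_{(b,v]}(m+h)^{p-1}\,d\mu(h)\ge\lambda\int_0^v(m+z)^{p-1}\,dz>\frac\lambda2\int_{-v}^v(m+z)^{p-1}\,dz,
\]
which contradicts~\eqref{upper}.
\end{proof}

\section{Proposition 4: the cyclic assumption fails for all other exponents}

The example uses two near distances and one very far distance. The far distance determines how many short sweeps
of each length are worthwhile. The near distances then determine the order of those sweeps.

\begin{proposition}[three distances]\label{counter}
Let $w\ge3$ and $p\in(0,1)\cup(1,2)$. There is a distribution $H$ on three distances under which no optimal
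algorithm is cyclic.
\end{proposition}
\begin{proof}
First choose $u>1$ with
\begin{equation}\label{choose-u}
(2u+1)^p-3^p<(u-1)\bigl[(u+2)^p-u^p\bigr].
\end{equation}
For $1<p<2$, any large $u$ will do. Indeed, the two sides divided by $u^p$ tend to $2^p$ and $2p$, and $2^p<2p$ by
strict convexity of $2^p$. For $0<p<1$, any $u$ close to $1$ will do. Indeed, the two sides divided by $u-1$ tend
to $2p\,3^{p-1}$ and $3^p-1=\int_1^3pz^{p-1}dz$, and $z^{p-1}$ is strictly decreasing.

For a small $\eta>0$ and a large $D>u$, both fixed below, let $\mu$ have the three atoms
\[
\mu\{1\}=1+\eta,\qquad\mu\{u\}=(1-\eta)(u-1),\qquad\mu\{D\}=\kappa D,
\]
where
\[
\kappa\defeq\frac{2^{p-1}}{p\,\Omega},\qquad\Omega\defeq\sum_{i=1}^w(2i-1)^{p-1}.
\]
The distribution $H$ is proportional to $h^p\,d\mu(h)$.

Call a least-frontier algorithm a \emph{candidate} if its lengths lie in $\{1,u,D\}$ and each step advances a
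frontier. By Lemma~\ref{waste} and Proposition~\ref{least}, every optimal algorithm is a candidate. Candidates have
at most $3w$ steps, so they form a finite list, and this list does not depend on the value of $D$. Each candidate
has exactly $w$ \emph{long} steps, of length $D$, and ends with one. Its other steps are \emph{short}.

For a candidate $X$, let $d_i$ be the total length of the short steps before the $i$-th long step. That step finds
a goal at distance $D$ at time $(2i-1)D+2d_i$. For $h\in\{1,u\}$, let $j(P,h)$ be the number of long steps
completed before $(P,h)$ is found. Then $T(P,h)=2Dj(P,h)+O(1)$ as $D\to\infty$, and consequently
\begin{equation}\label{limit}
\begin{aligned}
L_\eta(X)&\defeq\lim_{D\to\infty}(2D)^{-p}\Bigl[E(X)-\kappa D\sum_{i=1}^w\bigl((2i-1)D\bigr)^p\Bigr]\\
&=\sum_{i=1}^w\frac{(2i-1)^{p-1}}{\Omega}\,d_i+(1+\eta)\sum_Pj(P,1)^p+(1-\eta)(u-1)\sum_Pj(P,u)^p .
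\end{aligned}
\end{equation}

We first minimise $L_0$. For $h\in\{1,u\}$, let $n_h$ count the steps of length at least $h$ before the first long
step. Then $d_i\ge d_1=n_1+(u-1)n_u$. At most $n_h+1$ paths have $j(P,h)=0$, so $n_h+\sum_Pj(P,h)^p\ge w-1$. Hence
\[
L_0(X)\ge(w-1)u .
\]
Equality requires all $d_i$ to be equal, which means that the long steps come last. In that case the goals at
distance $h$ are found in the steps of $J_\ell(h)$, so $\sum_Pj(P,h)^p=\sum_{1\le i\le w-1-n_h}i^p$. Equality
therefore holds exactly when the long steps come last and $n_1,n_u\in\{w-2,w-1\}$. For such candidates,
\[
L_\eta(X)=(w-1)u+\eta(w-1-n_1)-\eta(u-1)(w-1-n_u).
\]
This is least exactly when $n_1=w-1$ and $n_u=w-2$, and there are candidates with these values.

Fix $\eta\in(0,1)$ so small that every minimiser of $L_\eta$ minimises $L_0$, and that~\eqref{choose-u} improves to
\begin{equation}\label{choose-eta}
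\mu\{1\}\bigl[(2u+1)^p-3^p\bigr]<\mu\{u\}\bigl[(u+2)^p-u^p\bigr].
\end{equation}
Then fix $D$ so large that every optimal algorithm minimises $L_\eta$. Both choices are possible because the list
of candidates is finite. Every optimal algorithm now consists of one step of length $1$ and $w-2\ge1$ steps of
length $u$, in some order, followed by $w$ long steps.

If $\ell_1=1$, then $\ell_2=u$. Exchange these two lengths. In~\eqref{layer-cost}, one time at distance $1$ rises
from $3$ to $2u+1$, one time at distance $u$ falls from $u+2$ to $u$, and nothing else changes.
By~\eqref{choose-eta} the cost decreases. So every optimal algorithm has $\ell_1=u$. After its first $w$ steps,
$P_1$ has frontier $u$ and another path has frontier $1$. Proposition~\ref{least} gives $P_{w+1}\ne P_1$.
\end{proof}

\section{Main result}

We can now say exactly which moments admit the cyclic assumption.

\begin{theorem}
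Let the path of the goal be uniform among $w$ paths, and let its distance be independent of the path, with
distribution $H$ on $[1,\infty)$. Consider the problem of minimising the $p$-th moment of the competitive ratio.
\begin{enumerate}
\item[(a)] Let $w\ge2$, and let $p=1$ or $p\ge2$. For every $H$, the minimum is attained by a cyclic algorithm.
Moreover, every optimal algorithm has nondecreasing lengths, and the cyclic algorithm with the same lengths is
optimal.
\item[(b)] In the setting of (a), suppose that $H$ has no atom at $1$ and has a continuous density on $(1,D)$. An
atom at $D$ is allowed. Then every optimal algorithm is cyclic, and its lengths increase strictly for as long as
they are below $D$.
\item[(c)] Let $w\ge3$ and $p\in(0,1)\cup(1,2)$. For some $H$ supported on three points, no cyclic algorithm is
optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) An optimal algorithm exists by Appendix~\ref{section-existence}. By Propositions~\ref{least}, \ref{mean}
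and~\ref{high}, any such algorithm is least-frontier and has nondecreasing lengths. Assign these lengths to the
paths cyclically. The first $w$ steps take unswept paths. Before a step $t>w$ the frontiers are
$\ell_{t-w}\le\dots\le\ell_{t-1}$, and the step takes the path with frontier $\ell_{t-w}$. The cyclic algorithm is
thus least-frontier too, and by~\eqref{layer-cost} it has the same cost.

(b) Consider a step $t$ of an optimal algorithm with $v=\ell_t<D$. By Lemma~\ref{waste}, $v>1$ and $v>b$. Let
$\mu'$ be the continuous density of $\mu$ on $(1,D)$. Dividing~\eqref{longer} and~\eqref{shorter} by $\delta$ and
letting $\delta\to0$ gives
\begin{equation}\label{stationary}
\mu'(v)\bigl[(\tau+v)^p-(S+v)^p\bigr]=2\Phi(0)>0,
\end{equation}
which extends the stationarity condition of~\cite[Lemma~1]{MY}. In particular, $v$, $S$ and $\nu$ determine $\tau$.

Suppose that $\ell_{t-1}=v$ as well. Then the distinct paths $P_{t-1}$ and $P_t$ both have frontier $v$ after step
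$t$. Interchanging them in all later steps gives another optimal algorithm. It has the same $v$, $S$ and $\nu$ but
a different $\tau$, contradicting~\eqref{stationary}. So no length below $D$ is repeated.

The first $w$ steps take distinct paths. Suppose the steps before some step $t>w$ are cyclic. Since the algorithm
has not ended, $\ell_{t-w}<D$. Hence $P_{t-w}$ is the only path of least frontier, and $P_t=P_{t-w}$.

(c) This is Proposition~\ref{counter}.
\end{proof}

With $p=1$, part~(b) applies to the Pareto distribution of~\cite{KRT,MY} and to every truncated power law, whether
the removed mass is placed at $D$ or spread by renormalising. This answers the question in~\cite[Section~7]{MY}
affirmatively.

Because part~(a) holds for all distributions, a standard minimax argument turns it into a statement that involves
no distribution. A \emph{randomized algorithm} is a probability distribution over algorithms.

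\begin{corollary}
Let $p=1$ or $p\ge2$, and fix $D\in[1,\infty]$. Suppose that for some randomized algorithm,
$K(h)\defeq\sum_P\mathbb E\,[T(P,h)^p]$ is finite for every real $h$ with $1\le h\le D$. Then there is a randomized
algorithm, almost surely cyclic with nondecreasing lengths, for which
\[
\mathbb E\,[T(P,h)^p]\le K(h)/w\qquad\text{for every goal }(P,h).
\]
\end{corollary}
\begin{proof}
First take finitely many distances $h_1<\dots<h_n$. Let $\mathcal N$ be the set of infinite nondecreasing sequences
with values in $\{h_1,\dots,h_n\}$ in which each value below $h_n$ occurs at most $w$ times. This set is finite,
and all $C_\ell(h_i)$ are finite on it. Give the distances positive weights $\mu_i$. By the theorem and
Lemma~\ref{waste}, the lengths of an optimal algorithm, padded with copies of $h_n$, form a member of $\mathcal N$.
Its cost is at most the expected cost of the given randomized algorithm, so
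\[
\min_{\ell\in\mathcal N}\sum_i\mu_i\bigl[C_\ell(h_i)-K(h_i)\bigr]\le0 .
\]
By continuity this holds for all nonnegative weights. The minimax theorem for finite games then gives a
distribution $\pi$ on $\mathcal N$ with $\int C_\ell(h_i)\,d\pi(\ell)\le K(h_i)$ for every $i$.

Now let $\mathcal M$ be the closed set of nondecreasing sequences in the compact space $\mathcal L$ of
Appendix~\ref{section-existence}. The probability measures on $\mathcal M$ form a weakly compact set. That appendix
shows that $C_\ell(h)$ is lower semicontinuous in $\ell$, so each condition $\int C_\ell(h)\,d\pi(\ell)\le K(h)$
defines a closed subset. Any finitely many of these conditions can be met together, so some $\pi$ meets all of
them.

If $D<\infty$, then $C_\ell(D)<\infty$ almost surely, so $\ell$ reaches $D$, and we stop it after $w$ terms equal
to $D$. If $D=\infty$, then almost surely $C_\ell(n)<\infty$ for all integers $n\ge1$, so all terms of $\ell$ are
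finite, as in Part~3 of the appendix. Draw $\ell$ from $\pi$, and sweep the paths cyclically according to an
independent uniform permutation. Equality in~\eqref{layer} and symmetry give
$\mathbb E\,[T(P,h)^p]=w^{-1}\int C_\ell(h)\,d\pi(\ell)\le K(h)/w$.
\end{proof}

Since $K(h)/w$ is at most the given algorithm's value on its worst path at distance $h$, the cyclic assumption
loses nothing in a worst-case analysis of these moments, with or without a known bound on the distance.

\section{Discussion}

The hypothesis $w\ge3$ in part~(c) is necessary. For $w=2$, Lemma~\ref{waste} and Proposition~\ref{least} apply for
every $p>0$, and the first of two consecutive sweeps of one path could be deleted at a profit. So optimal
algorithms alternate.

Two questions remain. The distributions in Proposition~\ref{counter} are far from smooth, and we do not know
whether the Pareto distribution has a cyclic optimum when $p\in(0,1)\cup(1,2)$. One can also replace $T^p$
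in~\eqref{cost} by $\psi(T)$ for an increasing function $\psi$, and ask which $\psi$ always admit a cyclic optimum.
The theorem shows that neither convexity nor concavity of $\psi$ is sufficient.

\appendix

\section{Existence of an optimal algorithm}\label{section-existence}

As in~\cite[Appendix~A]{MY}, existence follows from compactness. Formula~\eqref{layer-cost} lets us work with the
lengths alone and allow atoms in $\mu$.

\begin{statement}
For every $w\ge2$, $p>0$ and $H$, there is an optimal algorithm, and its cost is finite.
\end{statement}
\begin{proof}
Let $\mathcal L\defeq[1,D]^{\mathbb N}$ with the product topology, where the value $\infty$ is included if
$D=\infty$. This space is compact and metrizable. Define $s_t$ and $C_\ell(h)$ on it as before, with values in
$[0,\infty]$, and put $G(\ell)\defeq\int C_\ell(h)\,d\mu(h)$. The integrand is nondecreasing in $h$, hence
measurable. Every algorithm gives a point of $\mathcal L$, after padding with copies of $D$ if it is finite, and
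$E(X)\ge G(\ell)$ by~\eqref{layer}.

\medskip\noindent\textbf{Part 1: $G$ attains its minimum.}

For a real number $z$, we have $C_\ell(h)\le z$ exactly when some set $J$ of $w$ indices satisfies $\ell_t\ge h$
for all $t\in J$ and $\sum_{t\in J}(s_t+h)^p\le z$. For each $J$ this is a closed condition on $\ell$. Since
$s_t\ge2(t-1)$, only finitely many $J$ can qualify. So $C_\ell(h)$ is lower semicontinuous in $\ell$. By Fatou's
lemma, so is $G$, and $G$ attains its minimum on $\mathcal L$.

\medskip\noindent\textbf{Part 2: the minimum is finite.}

Take $\ell_t=\min(2^{t-1},D)$. For $1\le h\le D$, the first index $j$ with $\ell_j\ge h$ has $2^{j-1}<2h$. Every
$t\in J_\ell(h)$ therefore has $s_t\le2^t\le2^{w+1}h$. Hence
$G(\ell)\le w(2^{w+1}+1)^p\int h^p\,d\mu(h)<\infty$.

\medskip\noindent\textbf{Part 3: a minimiser gives an algorithm.}

Suppose a minimiser had a first infinite term $\ell_j$. Then $D=\infty$ and $s_t=\infty$ for all $t>j$. Since
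$w\ge2$, we would have $C_\ell(h)=\infty$ for every $h$ exceeding $\ell_1,\dots,\ell_{j-1}$. These distances have
positive weight, contrary to Part~2. So all terms of a minimiser are finite. Assign paths by the least-frontier
rule, and stop if all frontiers reach $D$. By~\eqref{layer-cost}, the resulting algorithm has cost $\min G$.
\end{proof}

\section{Terminology and notation}\label{section-notation}

\noindent
\begin{tabularx}{\linewidth}{@{}p{1.3in}>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Symbol or term}&\textbf{Meaning}\\
\midrule
$w$, $p$&Number of paths and order of the moment.\\
$H$, $D$&Distribution of the distance and the supremum of its support.\\
$\mu$, $\mu_b$&Weight $d\mu=w^{-1}h^{-p}\,dH$ and its restriction to $(b,\infty)$.\\
$P_t$, $\ell_t$, $s_t$&Path, length and starting time of step $t$.\\
$f_t(P)$&Greatest distance reached on $P$ before step $t$.\\
$T(P,h)$&Time at which the goal $(P,h)$ is found.\\
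$E(X)$&Cost of $X$, equal to the $p$-th moment of its ratio.\\
$J_\ell(h)$, $C_\ell(h)$&First $w$ steps of length at least $h$, and the sum of $(s_t+h)^p$ over them.\\
Least-frontier&Each step takes a path whose frontier is currently least.\\
$b$, $v$&Frontier of the swept path before and after the step being varied.\\
$S$, $\tau$&Starting times of that step and of the next sweep of its path.\\
$\nu$, $\Phi$&Measure of the finding times after that step, and the delay rate~\eqref{rate}.\\
$M(x,y)$, $N$&$(x^p-y^p)^{1/p}$, and its value at $(\tau+v,S+v)$.\\
$\beta$, $\gamma$, $c$&Constants depending only on $p$, defined in~\eqref{constants}.\\
$\lambda$, $\Lambda$&$\sup_{y>v}\mu(v,y]/(y-v)$, and $\lambda\beta^p/p$.\\
$\zeta$&Normalised delay rate $(2\Phi/\lambda)^{1/p}$.\\
\bottomrule
\end{tabularx}

\end{document}
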